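# The Minimum Age of Updates in a Long Line of Exponential Relays with Open-Loop Vacations

Claude

*Autonomous unpublished manuscript*

*Abstract*—Poisson status updates of rate $\lambda$ cross $n$ First-Come-First-Served (FCFS) relays with independent exponential service times of rate $\mu$. Each relay is available a fraction $p$ of the time, with $\lambda<p\mu$, and is otherwise on vacation. For one relay, earlier numerical evidence favors short and frequent vacations. We show that this conclusion is reversed on long lines. Every stationary open-loop schedule, however it is correlated across relays, has average age at least $n/(\mu-\lambda/p)$. Long staggered vacations attain this bound up to $o(n)$, whereas infinitely fragmented vacations are asymptotically worse by the factor $1/p$. Requiring vacations on a time scale $V$ costs at least order $1/V$ per hop. When the update rate is optimized too, the minimum age is $n/\mu+\Theta(n/V+\sqrt n)$ for $V\ge4/(p\mu)$. Relays that take their vacations independently cannot go below $n/(p\mu)$.

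## I. INTRODUCTION

The Age of Information (AoI) measures how old the freshest update held by a monitor is [1]. In sensor networks, updates often cross many relays. These relays also sleep, compute and forward other streams, so a given stream receives only a share of their time. A designer has to decide when that share should be provided.

For exponential links that are always available, preemptive last-generated-first-served relaying is age-optimal [2], and its age along a line is known [3]. Maatouk, Assaad and Ephremides [4] studied one FCFS relay that takes vacations according to exponential timers. They asked whether, for a fixed vacation share, many short vacations are better than a few long ones. Their numerical results favored short vacations, and they proposed multi-hop systems as the next step. Other single-server age models with vacations or on-off service are treated in [5]–[7].

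The observation of [4] agrees with a classical principle: a queue prefers a quickly varying environment to a slowly varying one. Ross conjectured this for modulated arrivals [8], and Rolski proved that the averaged environment is best [9]. Monotonicity in the speed can fail, as Shmalo recently showed [10]. These results concern a single queue.

On several hops, vacations can be staggered like the traffic lights of a green wave. This idea is well established in sleep scheduling [11], [12]. Guha, Chau and Basu [12] proved its latency optimality in a slotted model under light traffic, and obtained scaling laws at high load. With random service times and positive load, however, packets queue behind one another and drift away from the wave. To our knowledge, the minimum age and the minimum mean delay have not been determined in that setting.

We determine both, to first order in the number of hops, for Poisson updates, exponential relays and a common duty cycle $p$. The minimization is over all stationary schedules that do not observe the traffic. The optimum is the delay of a line *without vacations* that carries the rate $\lambda/p$. Thus well-placed vacations raise the effective load but do not slow the relays down, whereas fragmented vacations do both. For identical relays, we further prove that rare vacations are necessary for optimality. At the best update rate, we find the exact order of the price of frequent vacations.

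Section II introduces the model. Section III states the results, Section IV evaluates them, and Section V concludes. Proofs are collected in the appendices.

## II. SYSTEM MODEL

Updates are generated by a Poisson process $A$ of rate $\lambda$. They visit relays $1,\dots,n$ in order, and each relay has an infinite FCFS buffer. Service requirements at relay $i$ are exponential with rate $\mu_i$, independently across packets and relays. We fix $p\in(0,1)$ and choose the time unit so that

$$\mu_i\ge1,\qquad \rho:=\lambda/p<1 .$$

The relays are called *identical* when every $\mu_i=1$.

A *schedule* is a jointly stationary measurable process $\sigma=(\sigma_1,\dots,\sigma_n)$ with

$$0\le\sigma_i(t)\le1,\qquad \mathbb E\,\sigma_i(t)=p .$$

Relay $i$ works at speed $\sigma_i(t)$, and interrupted service is resumed. The schedule is open-loop, meaning that it is independent of the arrivals and service requirements. Its dependence across time and relays is arbitrary. Three examples will be used.

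- **Independent timers.** Each relay runs its own copy of the on-off chain of [4].
- **Fragmentation.** The constant schedule $\sigma_i\equiv p$ models infinitely short and frequent vacations.
- **Green wave.** Given a period $T$ and offsets $\delta_i>0$, let $a_i=U+\delta_1+\dots+\delta_i$, with $U$ uniform on $[0,T)$. Relay $i$ works at full speed in the *windows* $[a_i+kT,\ a_i+kT+pT]$, $k\in\mathbb Z$, and is on vacation otherwise.

To express that vacations are frequent, let $\mathcal S_V$ be the class of schedules for which, almost surely,

$$\int_s^{s+t}(1-\sigma_i(u))\,du\ \ge\ \frac{(1-p)t}{2}\qquad\text{for all } i,\ s\text{ and } t\ge V. \tag{1}$$

The relay's other tasks then receive at least half of their share in every interval of length $V$ or more. A green wave of period $T\le V$ belongs to $\mathcal S_V$. We write $\mathcal S_\infty$ for the class of all schedules.

By memorylessness, service can be described by *tokens*. Given $\sigma$, let $S_1,\dots,S_n$ be independent Poisson processes of intensities $\mu_i\sigma_i(t)$. A token of $S_i$ releases the head packet of relay $i$, if there is one. Cumulative departures satisfy $D_i(t)=\inf_{s\le t}\{D_{i-1}(s)+S_i(s,t]\}$. Iterating gives the standard representation (see, e.g., [13]) of the stationary number of updates in the line at time $0$:

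$$N=\sup_{t_0\le t_1\le\dots\le t_n=0}\Big\{A(t_0,0]-\sum_{i=1}^nS_i(t_{i-1},t_i]\Big\}. \tag{2}$$

We call $(t_0,\dots,t_n)$ a *path*, and the expression in braces its *weight*.

The age $\Delta(t)$ is the time elapsed since the last delivered update was generated. The average age is $\Delta=\mathbb E\,\Delta(0)$, which is the usual time average when the schedule is ergodic. If $N$ is infinite with positive probability, we set $\Delta=\infty$.

## III. AGE MINIMIZATION

We begin by relating the age to the backlog. Let $L$ be the mean delay of a *lone* update, inserted at time $0$ into a line with no other updates.

**Lemma 1.** *For every schedule,*

$$\frac{\mathbb EN}{\lambda}\le\Delta\le\frac{\mathbb EN+1}{\lambda},\qquad \Delta\ge L+\frac1\lambda. \tag{3}$$

*Proof:* See Appendix A. ∎

The central quantity of the paper is

$$\Delta_n^\circ=\sum_{i=1}^n\frac1{\mu_i-\lambda/p}. \tag{4}$$

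**Theorem 1.** *For every $n$ and every schedule, $\Delta\ge\Delta_n^\circ$.*

*Proof:* See Appendix B. ∎

**Theorem 2.** *There are constants $C$ and $T_0$, depending only on $\lambda$ and $p$, such that for every $n$ and every $T\ge T_0$, some green wave of period $T$ satisfies*

$$\Delta\le\Delta_n^\circ+C\Big[n\Big(\frac{\log T}{T}\Big)^{2/3}+T\Big]. \tag{5}$$

*Consequently, for fixed $\lambda$ and $p$, as $n\to\infty$,*

$$\inf_\sigma\Delta=\Delta_n^\circ+O\big(n^{3/5}(\log n)^{2/5}\big). \tag{6}$$

*Proof:* See Appendix C. ∎

### A. Application 1: Prescribed update rate

Under fragmentation, the line is a tandem of M/M/1 queues with rates $p\mu_i$. By Lemma 1, its age lies between $\Delta_n^\circ/p$ and $\Delta_n^\circ/p+1/\lambda$. On a long line of identical relays, it therefore exceeds the optimum by the factor $1/p$.

The period that gives (6) grows with $n$. The next theorem shows that no arrangement of frequent vacations can replace it.

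**Theorem 3.** *Let the relays be identical. There are $c>0$ and $n_0$, depending only on $\lambda$ and $p$, such that for all $n\ge n_0$, $V\ge1$ and $\sigma\in\mathcal S_V$,*

$$\Delta\ge\Delta_n^\circ+\frac{cn}{V}. \tag{7}$$

*Proof:* See Appendix D. ∎

The proofs of Theorems 1–3 bound $\mathbb EN/\lambda$, so these theorems hold for the mean delay as well. Moreover, when the vacations serve other streams on the same route, all streams can be treated optimally at once.

**Corollary 1.** *Fix two or more Poisson streams with rates $\lambda_j$ and total rate $\Lambda<1$. Let them cross the line in separate queues, with the same service rates $\mu_i$. There is an open-loop time division, with shares $p_j=\lambda_j/\Lambda$, under which every stream has age*

$$\sum_{i=1}^n\frac1{\mu_i-\Lambda}+O\big(n^{3/5}(\log n)^{2/5}\big).$$

*Proof:* See Appendix C. ∎

The leading term is the mean delay obtained by merging all streams in one FCFS queue per relay. On a long line, rigid time division thus recovers the whole first-order gain of statistical multiplexing.

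### B. Application 2: Optimized update rate

In [4], vacation patterns are compared at their best update rates. For identical relays, define

$$\Delta_n^*(V)=\inf\{\Delta:\ 0<\lambda<p,\ \sigma\in\mathcal S_V\}.$$

**Theorem 4.** *Let the relays be identical.*

*(a) There are $c,C>0$, depending only on $p$, such that for all $n\ge1$ and $4/p\le V\le\infty$,*

$$n+c\Big(\frac nV+\sqrt n\Big)\le\Delta_n^*(V)\le n+C\Big(\frac nV+\sqrt n\Big). \tag{8}$$

*The upper bound is achieved by a green wave with unit offsets, period $T=\min\{V,\max(\sqrt n,4/p)\}$ and update rate $1/(8T)$.*

*(b) If $\sigma_1,\dots,\sigma_n$ are independent, then $\Delta\ge n/p+1/\lambda$.*

*Proof:* See Appendix E. ∎

A time scale of order $\sqrt n$ is therefore necessary and sufficient to bring the excess age down to order $\sqrt n$. Part (b) shows that no tuning of independent timers can reach the optimal leading term.

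## IV. NUMERICAL ILLUSTRATION

We take $\mu_i=1$ and $p=1/2$, as in the first experiment of [4]. The table evaluates the limits of $\Delta/n$ that follow from Section III. No simulation is involved.

| Update rate | Fragmentation | Best schedule | No vacations |
|---|---|---|---|
| $0.10$ | $2.50$ | $1.25$ | $1.11$ |
| $0.25$ | $4.00$ | $2.00$ | $1.33$ |
| $0.40$ | $10.00$ | $5.00$ | $1.67$ |
| optimized for each $n$ | $2$ | $1$ | $1$ |

In the last row, each relay gives half of its time to other tasks at no first-order cost in age.

## V. CONCLUSION

For Poisson updates and identical exponential FCFS relays with duty cycle $p$, the least age per hop under stationary open-loop vacations tends to $1/(\mu-\lambda/p)$. Long staggered vacations attain this limit, and vacations on a bounded time scale do not.

At the optimized rate, the cost of frequent vacations is determined up to constants. At a prescribed rate we have not found its exact order: on long lines, the cost per hop lies between orders $1/V$ and $(\log V/V)^{2/3}$. We do not claim that the remainder in (6) is optimal. Unequal duty cycles and non-exponential service remain to be treated.

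## APPENDIX A
### PROOF OF LEMMA 1

Let $e(t)$ be the delivery time of an extra update inserted at time $t$, and put $d=\mathbb E\,e(0)$. Since arrivals are Poisson and the system is stationary,

$$\mathbb EN=\lambda\int_0^\infty P(e(-u)>0)\,du=\lambda d .$$

The age at time $0$ exceeds $u$ exactly when the first update generated from time $-u$ onward is delivered after $0$. Shifting time and integrating over $u$ gives $\Delta=\mathbb EX$, where $X$ is the delivery time of the first update generated after $0$. Its generation time $a$ is exponential with mean $1/\lambda$. It is independent of the tokens and of the arrivals before $0$.

For fixed tokens, inserting an update earlier, or removing updates ahead of it, cannot postpone its delivery. Three comparisons follow.

1. Moving this update to time $0$ gives $\mathbb EX\ge d$.
2. Filling $(0,a)$ with an independent Poisson stream of rate $\lambda$ gives $\mathbb EX\le1/\lambda+d$.
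3. Removing all earlier updates gives $\mathbb EX\ge1/\lambda+L$. ∎

## APPENDIX B
### PROOF OF THEOREM 1

We use the theorems of Jackson and Burke [14]. In a stationary tandem with Poisson input of rate $x$ and exponential rates $\mu_i>x$, the queue lengths are independent, with $P(Q_i=k)=(1-x/\mu_i)(x/\mu_i)^k$. The output is Poisson of rate $x$.

Construct a *full system* from independent Poisson processes $\tilde A$ of rate $\rho$ and $\tilde S_i$ of rates $\mu_i$, all independent of $\sigma$. Let $\mathcal F$ be the $\sigma$-field they generate. We obtain the real system by thinning: keep each point of $\tilde A$ with probability $p$, and each point $x$ of $\tilde S_i$ with probability $\sigma_i(x)$. These decisions are independent given $\mathcal F$ and $\sigma$.

Let $\tilde N$ be the value of (2) in the full system, so that $\mathbb E\tilde N=\rho\Delta_n^\circ$. Choose an $\mathcal F$-measurable maximizing path $\gamma$, for example the earliest one, described in Appendix D.

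Given $\mathcal F$, every arrival is kept with probability $p$. So is every token, because $\mathbb E\,\sigma_i(x)=p$ for each $x$. Hence the real weight of $\gamma$ has conditional mean $p\tilde N$. Since $N$ is at least this weight,

$$\mathbb EN\ge p\,\mathbb E\tilde N=\lambda\Delta_n^\circ. \tag{9}$$

Lemma 1 completes the proof. Evaluating the optimal path of one environment in a coupled environment is a familiar device in percolation; compare [15]. ∎

## APPENDIX C
### PROOFS OF THEOREM 2 AND COROLLARY 1

*1) A bound for any green wave.* Condition on $U$. Split the line into $B=\lceil n/\ell\rceil$ blocks of at most $\ell$ consecutive relays.

A *crossing* of window $k$ in block $b$ consists of relays $i\le j$ of that block and times

$$a_i+kT=s_{i-1}\le s_i\le\dots\le s_j=a_j+kT+pT,$$

such that each $[s_{l-1},s_l]$ lies in window $k$ of relay $l$. Let $Z_{b,k}$ be the minimum of $\sum_{l=i}^jS_l(s_{l-1},s_l]$ over all crossings. These variables use disjoint sets of tokens, so they are independent of one another and of $A$.

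**Lemma 2.** *Suppose that $\theta>0$ and $e^{\lambda T(e^\theta-1)}\,\mathbb E e^{-\theta Z_{b,k}}\le q<1$ for all $b,k$. Then*

$$\Delta\le\sum_i\delta_i+(B+1)T+\frac1\lambda\Big(1+\frac B\theta\log\frac1{1-q}\Big). \tag{10}$$

*Proof:* Take a path in (2). When it is on relay $i$ at time $t$, call $t-a_i$ its *phase*. The phase increases continuously along a relay and jumps downward between relays.

Suppose that the path enters a block with phase at most $kT$ and leaves it with phase at least $(k+1)T$. Take the first point in the block where the phase reaches $kT+pT$, and the last earlier point where it is at most $kT$. There are no upward jumps, so the portion between them is a crossing of window $k$. Crossings of different windows are disjoint.

Let $\phi_b$ be the phase on leaving block $b$, and let $\phi_0=t_0-U$. Define

$$k_B=\lfloor\phi_B/T\rfloor,\qquad k_{b-1}=\min\{\lfloor\phi_{b-1}/T\rfloor,\ k_b-1\},\qquad r_b=k_b-k_{b-1}-1\ge0 .$$

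In block $b$, the path crosses the $r_b$ windows with $k_{b-1}<k<k_b$. Since $\phi_B=-a_n$ is fixed, the vector $r$ determines all these windows. With $h=\sum_i\delta_i+(B+1)T$ and $|r|=\sum_br_b$, we also have

$$-t_0=\sum_i\delta_i+\phi_B-\phi_0\le h+|r|T .$$

Therefore $N\le A(-h,0]+\sup_rW_r$, where

$$W_r=A(-h-|r|T,-h]-\sum_b\ \sum_{k_{b-1}<k<k_b}Z_{b,k}.$$

Independence gives $\mathbb Ee^{\theta W_r}\le q^{|r|}$. By Jensen's inequality,

$$\theta\,\mathbb E\sup_rW_r\le\log\sum_rq^{|r|}=B\log\frac1{1-q}.$$

Now apply Lemma 1. ∎

*2) Tokens on a crossing.* The next estimate is a token version of the moment identity of Rains [16]. Its proof follows the change-of-measure idea of [17].

**Lemma 3.** *Let $H$ be the minimum of $\sum_{l=i}^j\tilde S_l(s_{l-1},s_l]$ over $0=s_{i-1}\le\dots\le s_j=\tau$. For $0<\alpha<\beta<1$,*

$$\mathbb E(\alpha/\beta)^H\le e^{-(\beta-\alpha)\tau}\prod_{l=i}^j\frac{\mu_l-\alpha}{\mu_l-\beta}. \tag{11}$$

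*Proof:* Run relays $i,\dots,j$ without vacations, with Poisson input of rate $\beta$. Start them from independent geometric queue lengths $Q_l$ with ratios $\alpha/\mu_l$. Count departures from time $0$. Then

$$D_l(s_l)\le Q_l+D_{l-1}(s_{l-1})+\tilde S_l(s_{l-1},s_l],$$

so $H\ge D_j(\tau)-\sum_lQ_l$.

With $z=\alpha/\beta$, this gives $\mathbb Ez^H\le\mathbb E[z^{-\sum Q_l}z^{D_j(\tau)}]$. The factor $z^{-\sum Q_l}$ changes the geometric ratios to $\beta/\mu_l$, and the normalizing constant is the product in (11). Under the new law the tandem is stationary. Hence $D_j(\tau)$ is Poisson with mean $\beta\tau$, and its generating function at $z$ is $e^{-(\beta-\alpha)\tau}$. ∎

*3) Choice of parameters.* Fix $K_0\ge96/\lambda$ and set

$$\varepsilon=\Big(\frac{K_0\log T}{T}\Big)^{1/3},\quad \alpha=\rho e^{-\varepsilon},\quad\beta=\rho e^{\varepsilon},\quad \delta_i=\frac1{\beta-\alpha}\int_\alpha^\beta\frac{dx}{\mu_i-x},\quad \ell=\lfloor T^2\rfloor .$$

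Take $T$ large enough that $\varepsilon\le1$ and $\beta\le(1+\rho)/2$. The midpoint of $[\alpha,\beta]$ is $\rho+O(\varepsilon^2)$. Taylor's formula therefore gives, uniformly in $\mu_i\ge1$,

$$\delta_i=\frac1{\mu_i-\rho}+O(\varepsilon^2). \tag{12}$$

Inside the windows, $S_l=\tilde S_l$. A crossing from relay $i$ to relay $j$ lasts $pT+\delta_{i+1}+\dots+\delta_j$. For this duration, the right side of (11) equals $e^{-(\beta-\alpha)(pT-\delta_i)}$. Summing over the at most $\ell^2$ pairs $(i,j)$,

$$\mathbb Ee^{-2\varepsilon Z_{b,k}}\le T^4\exp\{-2\rho\sinh(\varepsilon)\,(pT-\max_i\delta_i)\}.$$

Let $\theta=\varepsilon^2/12$. Apply Jensen's inequality with the exponent $\theta/(2\varepsilon)\le1$, and use $\sinh\varepsilon\ge\varepsilon+\varepsilon^3/6$ and $e^\theta-1\le\theta+\theta^2$. This gives

$$\lambda T(e^\theta-1)+\log\mathbb Ee^{-\theta Z_{b,k}}\le-\theta\Big[\frac{\lambda T\varepsilon^2}{12}-\frac{2\log T}{\varepsilon}-O(1)\Big].$$

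Here $2\log T/\varepsilon=2T\varepsilon^2/K_0\le\lambda T\varepsilon^2/48$. For large $T$, the right side is thus at most $-\lambda T\varepsilon^4/288\le-1/T$.

Lemma 2 applies with $q=e^{-1/T}$. We have $\theta^{-1}\log\frac1{1-q}=O(T)$ and $B\le2n/T^2+1$. Combining (10) and (12) yields

$$\Delta\le\Delta_n^\circ+O(n\varepsilon^2+n/T+T),$$

which is (5). Taking $T=n^{3/5}(\log n)^{2/5}$ and using Theorem 1 gives (6). ∎

*4) Several streams.* In Corollary 1, every stream has the same value $\rho=\lambda_j/p_j=\Lambda$. With $K_0=96/\min_j\lambda_j$, the same period and offsets serve all streams. Divide each period into consecutive windows of lengths $p_jT$. Each stream then sees the green wave analyzed above, and Theorem 1 gives the matching lower bound. ∎

## APPENDIX D
### PROOF OF THEOREM 3

We improve (9). The optimal path of the full system has many places where one token can be exchanged for another at no cost. An exchange is a strict gain in the real system when the first token is kept and the second is not.

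*1) The earliest optimal path.* The weight is a sum of right-continuous step functions of the separate coordinates. Hence the coordinatewise minimum of two maximizers is a maximizer. In the full system, the weight tends to $-\infty$ as $t_0\to-\infty$. There is thus an earliest maximizer $\gamma$. Write $K_i=\tilde S_i(\gamma_{i-1},\gamma_i]$.

For a vector $k$ of nonnegative integers, define the *greedy path* $g^k$ backward. Put $g_n^k=0$, and let $g_{i-1}^k$ be the $(k_i+1)$-th token of $\tilde S_i$ before $g_i^k$. By induction, it is no later than any path with token counts $k$, and so it has at least the same weight. Consequently $\gamma=g^K$. In particular, $\gamma_i$ is a token of $\tilde S_{i+1}$ for $i<n$.

*2) Many relays carry a token of $\gamma$.* Let $J=\#\{i:K_i\ge1\}$ and $m=\rho/(1-\rho)$, so that $\mathbb E\tilde N=nm$. For fixed $k$, the variable $-g_0^k$ is a sum of $n+|k|$ independent unit exponentials. Put $\varphi=(1-\rho(e^\theta-1))^{-1}$ and $q=\varphi e^{\kappa-\theta}$. Summing over $k$ gives, whenever $q<1$,

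$$\mathbb E\big[e^{\theta\tilde N+\kappa|K|}z^J\big]\le\varphi^n\Big(1+\frac{zq}{1-q}\Big)^n. \tag{13}$$

Since $\log\varphi=\rho\theta+O(\theta^2)$, we can fix $\theta>0$ with $\log\varphi<\theta\min(1,m)$. Next fix $\kappa>0$ with $q<1$. Finally, fix $z\in(0,1)$ so small that the right side of (13) is at most $e^{n(\theta m-c_1)}$ for some $c_1>0$. Jensen's inequality gives

$$c_1n+\kappa\,\mathbb E|K|\le\log(1/z)\,\mathbb EJ .$$

As $J\le n$, there are constants $c_2,C_2>0$, depending only on $\rho$, with

$$\mathbb EJ\ge c_2n,\qquad\mathbb E|K|\le C_2n. \tag{14}$$

*3) Most of these places are regular.* Fix $k$ and $1\le i<n$ with $k_{i+1}\ge1$. Let $x$ be the first token of $\tilde S_{i+1}$ after $g_i^k$. Call $i$ *bad* if either

- $x-g_i^k>M$, or
- two points of $\{x\}\cup(\tilde S_i\cap(g_i^k,g_i^k+M])$ are within distance $\eta$.

Because $g_i^k$ depends only on later relays, the shifted processes $\tilde S_i-g_i^k$ are independent unit Poisson processes. Whether $i$ is bad depends only on the positive half of the $i$-th process and the negative half of the next one. The bad events are therefore independent. Their probabilities are at most a number $q_0$, which can be made arbitrarily small by choosing $M$ large and then $\eta$ small.

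Let $R_k$ count the bad indices. Then

$$\mathbb E\big[q_0^{-R_K}e^{-|K|}\big]\le\sum_ke^{-|k|}2^n\le4^n .$$

By Jensen's inequality and (14), $\mathbb ER_K\le n(C_2+\log4)/\log(1/q_0)$. Fix $M$ and $\eta$ so that this is at most $c_2n/2$.

Let $E_i$ be the event that $K_{i+1}\ge1$ and $i$ is not bad for $\gamma$. For $n\ge4/c_2$,

$$\sum_{i=1}^{n-1}P(E_i)\ge\mathbb EJ-1-\mathbb ER_K\ge c_2n/4. \tag{15}$$

*4) Producing an exchange.* Write $r=\gamma_i$, and let $x$ be the next token of $\tilde S_{i+1}$. Let $\Gamma_i$ be the event that $K_{i+1}\ge1$ and $\tilde S_i$ has exactly one token $y$ in $(r,x]$. We claim that for every measurable $f\ge0$,

$$\mathbb E[f(x-y);\Gamma_i]\ge\frac{e^{-M}}M\,P(E_i)\int_0^\eta f(u)\,du. \tag{16}$$

The best full weight among paths with $t_i=t$ is $F(t)+G(t)$. Here $F$ collects the arrivals and relays $1,\dots,i$, and $G$ collects the later relays. By (2), $F(t)$ is $\tilde A(t,0]$ plus the content of the first $i$ relays at time $t$. Thus $F$ drops by one at each departure from relay $i$ and is otherwise constant.

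On $E_i$ we have $G(x)\ge G(r)+1$. Optimality of $r$ therefore forces a departure from relay $i$ in $(r,x)$. Let $y$ be the first one. Since $i$ is not bad, $x>y+\eta$ and $\tilde S_i(y,y+\eta]=0$. We make two changes to the configuration.

First, delete the tokens of $\tilde S_i$ in $(r,y)$. They were unused, so $F$ and $G$ are unchanged. So are the weights of all paths with $t_i=r$. Hence $\gamma$ remains the earliest maximizer.

Second, move $x$ to $y+u$, where $0<u<\eta$. The weight of $\gamma$ is unchanged. Only paths with $t_i\in[y+u,x)$ can gain, and they gain at most one. Before the move, such paths had $F(t_i)\le F(r)-1$. They also had $G(t_i)\le G(r)$, because $\tilde S_{i+1}(r,t_i]=0$. Thus $\gamma$ is still optimal. Every new maximizer has $t_i>r$, so $\gamma$ is still the earliest. The new configuration lies in $\Gamma_i$, with triple $(r,y,y+u)$.

We now use the multivariate Mecke formula [18]. It expresses the expected sum over triples of Poisson points as an integral over three points added to the configuration. Let $h(r,y,x)$ be the probability that adding $r,x$ to $\tilde S_{i+1}$ and $y$ to $\tilde S_i$ produces $E_i$ with this triple. Define $h'$ in the same way for $\Gamma_i$. The triples are unique, so

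$$P(E_i)=\iiint h,\qquad\mathbb E[f(x-y);\Gamma_i]=\iiint f(x-y)\,h' .$$

The function $h$ vanishes unless $r<y<x\le r+M$. In that range, the event $\tilde S_i(r,y)=0$ has probability at least $e^{-M}$ and is independent of the rest of the configuration. The two changes above therefore give

$$h'(r,y,y+u)\ge e^{-M}h(r,y,x),\qquad 0<u<\eta .$$

Average over $x\in(y,y+M)$, multiply by $f(u)$, and integrate over $r,y,u$. This proves (16).

*5) The gain in the real system.* Whenever $\Gamma_i$ holds, $x$ is kept and $y$ is not, move $\gamma_i$ to $x$. This raises the real weight by one. The moves are compatible because $x\le\gamma_{i+1}$, and their gains add because the weight is separable. Put

$$f_i(u)=\mathbb E[\sigma_{i+1}(u)(1-\sigma_i(0))],\qquad I_i=\int_0^\eta f_i(u)\,du .$$

The argument for (9), together with (16), gives

$$\mathbb EN\ge\lambda\Delta_n^\circ+\frac{e^{-M}}M\sum_{i=1}^{n-1}P(E_i)\,I_i. \tag{17}$$

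It remains to bound $I_i$ from below. For $[0,1]$-valued variables of mean $p$, the quantity $\mathbb E[X(1-Y)]$ is symmetric in $X$ and $Y$. It satisfies the triangle inequality, since $X(1-Z)\le X(1-Y)+Y(1-Z)$.

Hence $b(v)=\mathbb E[\sigma_{i+1}(0)(1-\sigma_{i+1}(v))]$ is subadditive, and $b(v)\le f_i(u)+f_i(u+v)$. Averaging over $u\in(0,\eta/2)$ gives $b(v)\le4I_i/\eta$ for $0\le v\le\eta/2$. By subadditivity,

$$b(v)\le(1+2V/\eta)\,4I_i/\eta\qquad\text{for } 0\le v\le V .$$

On the other hand, (1) gives $\int_0^Vb(v)\,dv\ge p(1-p)V/2$. Therefore

$$I_i\ge\frac{p(1-p)\eta^2}{8(\eta+2V)} .$$

Together with (15), (17) and Lemma 1, this proves (7). ∎

## APPENDIX E
### PROOF OF THEOREM 4

*1) Upper bound.* Take $T\ge4/p$, $\delta_i=1$, $\lambda=1/(8T)$ and $\ell=\lfloor(pT-1)^2/8\rfloor\ge1$.

Fix a block and a window. Send a test packet through the block using the tokens $\tilde S_i$. It starts when the first relay's window opens, and at each later relay it waits for the opening if it arrives early. Measured from the opening at relay $j$, its completion time satisfies

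$$\psi_j=(\psi_{j-1}-1)^++\xi_j,$$

where the $\xi_j$ are independent unit exponentials. Thus $\psi_j=1+\max_{i\le j}\sum_{l=i}^j(\xi_l-1)$. Kolmogorov's inequality gives

$$P\big(\max_j\psi_j\ge pT\big)\le\frac{4\ell}{(pT-1)^2}\le\frac12 .$$

On the complementary event, the packet uses an increasing sequence of tokens $x_l$ inside the windows. Any crossing has $s_{i-1}<x_i$ and $s_j\ge x_j$. For the first $l\ge i$ with $s_l\ge x_l$, we get $x_l\in(s_{l-1},s_l]$. Hence $P(Z_{b,k}\ge1)\ge1/2$.

Lemma 2 now applies with $\theta=1$ and $q=e^{(e-1)/8}(1+e^{-1})/2<0.85$. It gives

$$\Delta\le n+O(BT)=n+O(n/T+T),$$

with constants depending only on $p$. The stated choice of $T$ yields the upper bound in (8).

*2) The term $\sqrt n$.* Theorem 1 gives $\Delta-n\ge n\lambda/p$. Since $L\ge n$, Lemma 1 gives $\Delta-n\ge1/\lambda$. Taking the geometric mean,

$$\Delta-n\ge\sqrt{n/p}. \tag{18}$$

*3) The term $n/V$.* Let $V<\infty$ and $k=\lceil16V^2\rceil$. Fix a realization of the schedule satisfying (1). We claim that, from any starting time, a lone update needs mean time at least

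$$k+(1-p)^2V/48 \tag{19}$$

to cross $k$ consecutive relays. Number them $1,\dots,k$ and take the starting time to be $0$.

Set $\varepsilon=(1-p)/(24\sqrt k)$. Replace $\sigma_i$ by the larger speed $1-\varepsilon(1-\sigma_i)$, which can only make the update faster. Let $P_\varepsilon$ be the resulting law of the completion times $0=X_0<X_1<\dots<X_k$, and let $P_0$ be their law at unit speed. Define

$$Y=\sum_{i=1}^k\int_{X_{i-1}}^{X_i}(1-\sigma_i(t))\,dt .$$

The work done at each relay has mean one, so

$$\mathbb E_\varepsilon X_k=k+\varepsilon\,\mathbb E_\varepsilon Y. \tag{20}$$

Under $P_0$, the update is at relay $i$ at time $t$ with probability $e^{-t}t^{i-1}/(i-1)!$. As a function of $t$, this is a unimodal probability density, bounded by $i^{-1/2}$. By (1), every interval of length $t$ contains vacation time at least $(1-p)(t-V)/2$. Applying this to the level sets of the density gives

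$$\mathbb E_0Y\ge\frac{1-p}2\sum_{i=1}^k\Big(1-\frac V{\sqrt i}\Big)\ge\frac{(1-p)k}4 .$$

Next we compare the two laws. At a relay whose speed is $1-g(t)$ with $0\le g\le\varepsilon$, the conditional second moment of the likelihood ratio is

$$\int_0^\infty(1-2g+g^2)\,e^{-\int_0^t(1-2g)}\,dt\le1+\frac{\varepsilon^2}{1-2\varepsilon}\le1+2\varepsilon^2 .$$

Hence $\mathbb E_0(dP_\varepsilon/dP_0-1)^2\le e^{2k\varepsilon^2}-1\le(1-p)^2/144$. Also $\mathbb E_0Y^2\le\mathbb E_0X_k^2\le2k^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\varepsilon Y\ge(1-p)k\Big(\frac14-\frac{\sqrt2}{12}\Big)\ge\frac{(1-p)k}8 .$$

Substituting in (20) and using $\sqrt k\ge4V$ proves (19).

Given the schedule, successive groups of $k$ relays have independent tokens. Each remaining relay takes mean time at least one. Therefore

$$L\ge n+\lfloor n/k\rfloor(1-p)^2V/48 .$$

If $n\ge k$, Lemma 1 gives $\Delta-n\ge cn/V$. If $n<k$, then $n/V\le\sqrt{17n}$, and (18) gives the same conclusion. Combining this with (18) proves the lower bound in (8).

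*4) Independent relays.* The time at which a lone update reaches relay $i$ is now independent of $(\sigma_i,S_i)$. By stationarity and Jensen's inequality, its mean stay there is

$$\int_0^\infty\mathbb E\,e^{-\int_0^t\sigma_i(u)\,du}\,dt\ge\int_0^\infty e^{-pt}\,dt=\frac1p .$$

Thus $L\ge n/p$, and Lemma 1 proves (b). ∎
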